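# Optimality of APSS preconditioning among methods with local solves for singular multiple saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aslani and Salkuyeh proved that the alternating positive semi-definite splitting (APSS) method is semi-convergent for a class of singular three-by-three saddle point problems. We determine how fast this method, and any competitor based on similar subproblems, can be. We treat block tridiagonal saddle point problems with any number $k+1$ of blocks, whose Schur complements are positive definite except possibly the last. We prove unconditional semi-convergence, and we bound the condition number of the preconditioned matrix by a sum with one term per block. For symmetric diagonal blocks and spectral bounds $[1,\kappa_j]$ on the scaled Schur complements, with $\kappa_j\ge8$, we then find the optimal worst-case number of rounds per digit at high accuracy. The result is sharp up to absolute constants among all randomized methods that access the matrix through exact operations on $r+1$ consecutive blocks. For $r=1$ this number is $\sum_{j=1}^{k-1}\min\{\kappa_j,\kappa_{j-1}\kappa_{j+1}\}^{1/2}$, where $\kappa_0=1$. It is attained by an APSS preconditioner with explicit parameters, in which one coupling block is omitted at each sharp peak of the sequence $(\kappa_j)$.

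## 1 Introduction

This paper concerns the iterative solution of consistent systems

$$
\mathcal A\mathbf x\equiv
\begin{pmatrix}
A_0&B_1^T&&\\
-B_1&A_1&\ddots&\\
&\ddots&\ddots&B_k^T\\
&&-B_k&A_k
\end{pmatrix}
\begin{pmatrix}x_0\\x_1\\ \vdots\\x_k\end{pmatrix}=\mathbf b,\qquad k\ge2. \tag{1}
$$

A real matrix is called positive (semi-)definite when its symmetric part is. The Schur complements of (1) are

$$S_0=A_0,\qquad S_j=A_j+B_jS_{j-1}^{-1}B_j^T .$$

Our standing assumption is the following.

**(H)** All $A_j$ are positive semi-definite, $A_k$ is symmetric, and $S_0,\dots,S_{k-1}$ are positive definite.

The block $B_k$ is arbitrary, so $\mathcal A$ may be singular. Such systems occur in mixed finite element methods and in optimal control [17, 20]. The three-by-three problem of [3], with blocks $A,B,C$, is the case $k=2$, $A_0=A$, $A_1=A_2=0$, $B_1=B$, $B_2=-C$.

Bai, Golub and Ng [5] introduced the Hermitian and skew-Hermitian splitting method, and Bai [4] analysed it for singular systems. Liang and Zhang [14] proposed the APSS method for double saddle point problems. Salkuyeh et al. [18] adapted it to (1) with $k=2$. Aslani and Salkuyeh [3] proved its semi-convergence for rank-deficient $C$ and selected the parameter by a Frobenius norm heuristic. Chen and Ren [8] studied a modified preconditioner, and Masoudi and Salkuyeh [16] used matrix shifts in a related splitting. These works leave two questions open. How many iterations are needed with the best parameters? Could another method do much better with the same subproblems?

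For general $k$, Sogn and Zulehner [20] showed that the exact block diagonal Schur complement preconditioner gives a condition number of order $k$. If all $S_j$ are only known up to a factor $\kappa$, this yields $O(k\kappa)$ MINRES steps per digit. Further preconditioners and eigenvalue bounds are due to Pearson and Potschka [17], Bradley and Greif [7], and Bergamaschi et al. [6]. Square root rates are known for two-term splittings in convex optimization [12, 22]. Lower bounds are known for proximal and distributed minimization [2, 19, 21] and for matrix-vector algorithms [10]. To our knowledge, neither an iteration bound for APSS with many blocks nor a lower bound for (1) that allows exact subsystem solves has been published.

We answer both questions up to absolute constants. Let the $A_j$ be symmetric, and scale the blocks so that the nonzero eigenvalues of $S_j$ lie in $[1,\kappa_j]$ for $1\le j\le k$. The conditioning of $A_0$ is unrestricted, and $\kappa_k=\infty$ is allowed. Put $\kappa_0=1$, fix $1\le r<k$, and define

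$$
w_j=\min\{\kappa_j,\dots,\kappa_{j+r-1},\ \kappa_{j-1}\kappa_{j+r}\}^{1/2}\quad(1\le j\le k-r),
\qquad
W=\sum_{m\ge1}\ \max_{(m-1)r<j\le mr}w_j, \tag{2}
$$

where empty maxima are zero. In one *round*, a method may solve subproblems on any groups of $r+1$ consecutive blocks; Definition 2 makes this precise. We prove that, for $\kappa_1,\dots,\kappa_k\ge8$ and small $\varepsilon$, the best such method needs

$$\Theta\big(W\log(1/\varepsilon)\big)$$

rounds in the worst case to reach relative error $\varepsilon$. The constants do not depend on $k$, $r$, the $\kappa_j$ or the block sizes.

For example, if $r=1$ and the $\kappa_j$ are nondecreasing, then $W=\sum_{j=1}^{k-1}\sqrt{\kappa_j}$, and the unmodified APSS preconditioner attains this order. Thus the square roots add, whereas in nested conjugate gradient iterations they multiply. If all $\kappa_j$ equal $\kappa$, then $W=\lceil (k-r)/r\rceil\sqrt\kappa$. For $k=2$ the order $\min\{\kappa_1,\kappa_2\}^{1/2}$ can also be reached by classical means, so the upper bound is of most interest for $k\ge3$.

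Section 2 recalls the APSS method in the form needed for (1). Section 3 proves semi-convergence and the condition number bound, also for nonsymmetric $A_0,\dots,A_{k-1}$. The parameters are chosen in Section 4. Section 5 constructs the examples that give the lower bound, and Section 6 concludes.

## 2 Review of the APSS method

We call the three blocks $B_j^T$, $-B_j$, $A_j$ *link* $j$, and we include $A_0$ in link 1. Choose a nonempty set of *cuts* in $\{1,\dots,k-1\}$. It defines a splitting $\mathcal A=\mathcal A_1+\mathcal A_2$ as follows. Link 1 belongs to $\mathcal A_1$, and links $j$ and $j+1$ belong to different matrices exactly when $j$ is a cut. A maximal set of consecutive links in the same matrix is a *segment*.

Both $\mathcal A_i$ are positive semi-definite, and different segments of the same matrix act on disjoint blocks. If $j$ is not a cut, one of the two matrices has zero $j$th block row and column.

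Let $\Sigma=\operatorname{diag}(\Sigma_0,\dots,\Sigma_k)$ be symmetric positive definite. The APSS iteration is

$$
\begin{cases}
(\Sigma+\mathcal A_1)\mathbf x^{(t+1/2)}=(\Sigma-\mathcal A_2)\mathbf x^{(t)}+\mathbf b,\\
(\Sigma+\mathcal A_2)\mathbf x^{(t+1)}=(\Sigma-\mathcal A_1)\mathbf x^{(t+1/2)}+\mathbf b.
\end{cases} \tag{3}
$$

For $k=2$ and $\Sigma=\alpha I$ this is the method of [3, 18]. Denote its iteration matrix by $\mathcal T$. The induced preconditioner is $(\Sigma+\mathcal A_1)\Sigma^{-1}(\Sigma+\mathcal A_2)$. We apply it in split form, which gives the matrix

$$\mathcal X=\Sigma^{1/2}(\Sigma+\mathcal A_1)^{-1}\mathcal A\,(\Sigma+\mathcal A_2)^{-1}\Sigma^{1/2}. \tag{4}$$

Two reductions will be used.

First, let $\mathcal N=\operatorname{null}(A_k)\cap\operatorname{null}(B_k^T)$, regarded as a subspace of the last block. We always take $\Sigma_k\mathcal N=\mathcal N$. The matrices $\mathcal A_i$ and $\mathcal A_i^T$ vanish on $\mathcal N$, so all the matrices above split along $\mathcal N\oplus\mathcal N^\perp$, and $\mathcal T=I$ on $\mathcal N$. By (H), $u^TS_ku=0$ only for $u\in\mathcal N$. After restriction to $\mathcal N^\perp$, therefore, $S_k$ is positive definite and $\mathcal A$ is nonsingular. In particular $\operatorname{null}(\mathcal A)=\mathcal N$ and $\mathbf b\in\mathcal N^\perp$. All inverses and condition numbers below refer to this restriction.

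Second, congruence with $\Sigma^{-1/2}$ preserves the form (1). It replaces $\Sigma$ by $I$ and $S_j$ by

$$\widehat S_j=\Sigma_j^{-1/2}S_j\Sigma_j^{-1/2}.$$

In these variables $\mathcal T$ is similar to

$$\mathcal L=(I+\mathcal A_1)^{-1}(I-\mathcal A_1)(I-\mathcal A_2)(I+\mathcal A_2)^{-1}=I-2\mathcal X. \tag{5}$$

## 3 The semi-convergence of the APSS method and its rate

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

**Definition 1.** The iteration (3) is *semi-convergent* if, from every starting vector, it tends to some solution of (1).

**Lemma 1** (Kellogg [13]). *If $M$ is positive semi-definite, then $\|(I-M)(I+M)^{-1}\|\le1$. The inequality is strict if $M$ is positive definite.*

This follows from the identity

$$\|(I+M)u\|^2-\|(I-M)u\|^2=4\operatorname{Re}u^*Mu. \tag{6}$$

Consequently $\|\mathcal L\|\le1$ and $\|\mathcal X\|\le1$.

**Theorem 1.** *Under (H), the iteration (3) is semi-convergent for every set of cuts and every $\Sigma$ as in Section 2.*

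*Proof.* After the two reductions, it suffices to exclude eigenvalues of modulus one. Let $\mathcal T\mathbf v=\lambda\mathbf v$ with $|\lambda|=1$. For some $\mathbf u$,

$$(I+\mathcal A_1)\mathbf u=(I-\mathcal A_2)\mathbf v,\qquad (I-\mathcal A_1)\mathbf u=\lambda(I+\mathcal A_2)\mathbf v. \tag{7}$$

Put $(z_j,z_j')=(u_j,v_j)$ if $j=0$ or link $j$ belongs to $\mathcal A_1$, and $(z_j,z_j')=(v_j,u_j)$ otherwise. Let $g_j=B_{j+1}^Tz_{j+1}$ and $g_k=0$.

By (6) and (7), $\operatorname{Re}\mathbf u^*\mathcal A_1\mathbf u+\operatorname{Re}\mathbf v^*\mathcal A_2\mathbf v=0$. Hence $\operatorname{Re}z_j^*A_jz_j=0$ for all $j$. Since the Schur complements are positive definite,

$$z_0=0,\qquad\text{and}\qquad g_j=0\ \Longrightarrow\ z_{j+1}=0. \tag{8}$$

Suppose that $u_i=v_i=0$ for $i<j$ and that $z_j=0$. Then row $j$ of (7) gives

$$
\begin{cases}
z_j'+g_j=z_j'-g_j=0,& j\text{ a cut},\\
z_j'=\pm g_j,\quad(1+\lambda)g_j=0,&\text{otherwise.}
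\end{cases} \tag{9}
$$

***Case 1.*** $\lambda\ne-1$. Induction on $j$ with (8) and (9) gives $\mathbf u=\mathbf v=0$.

***Case 2.*** $\lambda=-1$. Now (7) reads $\mathbf u=-\mathcal A_2\mathbf v$ and $\mathbf v=\mathcal A_1\mathbf u$. Thus $z_j=\pm g_j$ at a cut and $z_j=0$ elsewhere. Descending from $j=k$, we find that all $z_j$ and $g_j$ vanish. Induction with (9) again gives $\mathbf u=\mathbf v=0$. ∎

**Remark 1.** For the problem of [3], where $A$ is symmetric positive definite, (H) says that $B$ has full row rank. Theorem 2 of [3] is stated for arbitrary $B$, but its proof uses this rank condition. Some condition is needed: if $B=0$ and $C\ne0$, then $\mathcal T$ has nonreal eigenvalues of modulus one.

To measure the rate we attach a number $\omega_j$ to each block. At a cut, define $\omega_j\ge1$ by

$$\|(I-\widehat S_j)(I+\widehat S_j)^{-1}\|=\frac{\omega_j-1}{\omega_j+1}.$$

At any other block, let $\omega_j$ be the least number such that $\|u\|^2\le\omega_j\,u^T\widehat S_ju$ for all $u$. For symmetric $S_j$, these numbers are $\max\{\lambda_{\max}(\widehat S_j),1/\lambda_{\min}(\widehat S_j)\}$ and $1/\lambda_{\min}(\widehat S_j)$, respectively.

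**Theorem 2.** *Assume (H) and let $\Omega=\sum_{j=0}^k\omega_j$. Then*

$$\|\mathcal X\|\le1,\qquad\|\mathcal X^{-1}\|\le1+2\Omega .$$

*If $m\ge4\Omega+2$, every cycle of restarted GMRES$(m)$ for the system with matrix $\mathcal X$ at least halves the residual.*

The proof uses an energy argument of the kind familiar from Lions' nonoverlapping Schwarz method [15].

*Proof.* Take $\Sigma=I$. At a cut, (6) gives

$$\|(I\pm S_j)u\|\le(\omega_j^{1/2}\pm\omega_j^{-1/2})\,(u^TS_ju)^{1/2}. \tag{10}$$

Let $\mathcal F,\mathcal G$ be $\mathcal A_1,\mathcal A_2$ in either order, and put $\mathcal Y=(I+\mathcal G)\mathcal A^{-1}(I+\mathcal F)$. We claim that its blocks satisfy

$$\|\mathcal Y_{jj}\|\le\omega_j+1,\qquad\|\mathcal Y_{ij}\|\le2\sqrt{\omega_i\omega_j}\quad(i<j). \tag{11}$$

Let $f$ be a unit vector supported in block $j$. Put $\mathbf x=\mathcal A^{-1}(I+\mathcal F)f$ and $\mathbf x'=\mathbf x-f$. Then

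$$\mathcal F\mathbf x'+\mathcal G\mathbf x=f,\qquad\mathcal Yf=\mathbf x+\mathcal G\mathbf x. \tag{12}$$

The vectors $\mathbf x$ and $\mathbf x'$ differ only in block $j$. Let $u$ be the version of this block on which link $j$ acts in (12), and $v$ the version on which link $j+1$ acts. If only one of these links exists, put $u=v$.

Eliminate the rows $i<j$ of (12), reading $x_j$ as $u$. This gives $S_ix_i=-B_{i+1}^Tx_{i+1}$ for $i<j$, and $-B_ix_{i-1}+A_ix_i=S_ix_i$ for $1\le i\le j$. Hence $x_i^TS_ix_i=x_{i+1}^T(S_{i+1}-A_{i+1})x_{i+1}$, and so

$$x_i^TS_ix_i\le\eta^2:=u^TS_ju\qquad(i<j). \tag{13}$$

Next multiply each row $l>j$ by $x_l^T$ and add. The result is $v^TB_{j+1}^Tx_{j+1}=\sum_{l>j}x_l^TA_lx_l\ge0$. Together with row $j$, this yields

$$v^T(f-S_ju)\ge0, \tag{14}$$

which also holds for $j=k$.

***Case 1.*** $j$ is a cut and link $j$ belongs to $\mathcal G$. Then $v=u-f$, and (14) and (10) give

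$$\eta^2+1\le f^T(I+S_j)u\le(\omega_j^{1/2}+\omega_j^{-1/2})\eta .$$

Thus $\eta\le\omega_j^{1/2}$. Also $(\mathcal Yf)_j=(I+S_j)u$, whose norm is at most $\omega_j+1$.

***Case 2.*** $j$ is a cut and link $j$ belongs to $\mathcal F$. Then $v=u+f$, and

$$\eta^2-1\le f^T(I-S_j)u\le(\omega_j^{1/2}-\omega_j^{-1/2})\eta .$$

Again $\eta\le\omega_j^{1/2}$. Now $(\mathcal Yf)_j=(I-S_j)u+2f$, whose norm is at most $\omega_j+1$.

***Case 3.*** $j$ is not a cut. Then $v=u$, so $\eta^2\le\|u\|\le\omega_j^{1/2}\eta$. Hence $\eta\le\omega_j^{1/2}$, and $(\mathcal Yf)_j=u+f$ has norm at most $\omega_j+1$.

For $i<j$, the block $(\mathcal Yf)_i$ equals $(I\pm S_i)x_i$ if $i$ is a cut, and $x_i$ otherwise. By (10), (13) and the definition of $\omega_i$, its norm is at most $2\omega_i^{1/2}\eta$. This proves (11).

The matrix $\mathcal A^T$ also has the form (1), with Schur complements $S_j^T$ and the same numbers $\omega_j$. Since (11) holds for either order of $\mathcal F$ and $\mathcal G$, it applies to $\mathcal Y^T$ as well. Therefore $\|\mathcal Y_{ij}\|\le\delta_{ij}+2\sqrt{\omega_i\omega_j}$ for all $i,j$. For $\mathcal F=\mathcal A_1$ we obtain $\|\mathcal X^{-1}\|=\|\mathcal Y\|\le1+2\Omega$.

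Finally we use restarted averaging, as in [1]. By (5),

$$\Big\|\frac1m\sum_{t=0}^{m-1}\mathcal L^t\Big\|=\frac1{2m}\big\|\mathcal X^{-1}(I-\mathcal L^m)\big\|\le\frac{1+2\Omega}m .$$

The average is a polynomial in $\mathcal X$ of degree less than $m$ with value 1 at the origin. The minimal residual property completes the proof. ∎

**Remark 2.** Cut every interior block, and suppose that $\|S_j-\frac{\kappa_j+1}2I\|\le\frac{\kappa_j-1}2$ for $0<j<k$. With $\Sigma_j=\sqrt{\kappa_j}\,I$, this condition becomes

$$\|u\|^2+\|\widehat S_ju\|^2\le(\kappa_j^{1/2}+\kappa_j^{-1/2})\,u^T\widehat S_ju ,$$

which says that $\omega_j\le\sqrt{\kappa_j}$. If $\Sigma_0$ and $\Sigma_k$ are sufficiently small multiples of $I$, then $\Omega\le2+\sum_{j=1}^{k-1}\sqrt{\kappa_j}$. Symmetry of $A_0,\dots,A_{k-1}$ is not needed for this bound.

## 4 Strategy for choosing the parameters

From now on all $A_j$ are symmetric. Given $\kappa_1,\dots,\kappa_k\ge1$, let $\mathcal C$ be the class of consistent systems (1), of any size and with $\mathbf b\ne0$, that satisfy (H) and for which the nonzero eigenvalues of $S_j$ lie in $[1,\kappa_j]$ for $1\le j\le k$. The value $\kappa_k=\infty$ means that no condition is placed on $S_k$. Any known two-sided spectral bounds can be brought to this form by scaling the blocks.

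Errors are measured in the seminorm

$$\|\mathbf x\|_{\mathcal S}^2=\sum_{j=0}^kx_j^TS_jx_j,$$

which vanishes exactly on $\operatorname{null}(\mathcal A)$.

**Definition 2.** A *window* consists of $r+1$ consecutive blocks. Take the principal submatrix of $\mathcal A$ on a window, padded with zeros, and the orthogonal projectors onto its blocks. A *local operator* is a finite expression in these matrices. It may use linear combinations, products, transposes, and maps $M\mapsto\varphi(M+M^T)$ with $\varphi$ any real function.

A *method* knows $\mathbf b$, the block sizes and the $\kappa_j$. In one *round* it submits a list of local operators, from any windows, together with vectors, and it receives the products. The length of the lists is arbitrary but bounded independently of the system. Between rounds the method may perform any measurable computation and use random numbers. We write

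$$\mathcal E(N)=\inf\ \sup_{\mathcal C}\ \mathbb E\,\frac{\|\widehat{\mathbf x}-\mathbf x^*\|_{\mathcal S}}{\|\mathbf x^*\|_{\mathcal S}},$$

where $\mathbf x^*$ solves (1), $\widehat{\mathbf x}$ is the output, and the infimum is over methods with $N$ rounds.

Local operators include shifted solves, pseudo-inverses and square roots. The definition therefore covers varying parameters, overlapping subproblems, and flexible or block Krylov acceleration. Note that each local operator respects direct sums of systems and orthogonal changes of basis within the blocks.

For $1\le j\le k-r$, call $R_j=\{j,\dots,j+r-1\}$ a *run*, and put $\mu_j=\min_{l\in R_j}\kappa_l$. The run is a *peak* if $\mu_j>\kappa_{j-1}\kappa_{j+r}$.

Two peaks with $j<j'$ satisfy $j'>j+r$. Otherwise $j'-1\in R_j$ and $j+r\in R_{j'}$, which gives both $\kappa_{j'-1}>\kappa_{j+r}$ and the reverse inequality. In particular, the numbers $w_j$ of the peaks sum to at most $W$.

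**Step 1: the cuts.** Let $\tau_m$ be the $m$th term of $W$. Each run with $(m-1)r<j\le mr$ contains the index $mr$. If it is not a peak, it also contains an index $l$ with $\kappa_l\le\tau_m^2$. Among all $l\in[1,k-1]$ with $\kappa_l\le\tau_m^2$, mark the largest $l\le mr$ and the smallest $l\ge mr$, when they exist. Do this for every $m$. Then every run that is not a peak contains a mark.

For each peak $R_j$, now remove the marks in $R_j$ and mark $j-1$ and $j+r$. Also mark 0. The marked indices are called *anchors*. Each anchor $i$ has $\sqrt{\kappa_i}\le W$, and these square roots sum to at most $4W$ over the nonzero anchors.

The cuts are the anchors in $[1,k-1]$ together with the last index of each peak. Any other run that meets a peak $R_j$ contains $j-1$ or $j+r$. Thus every run contains a cut, and every segment has at most $r$ links.

**Step 2: the shifts.** Put $D_0=A_0$, and $D_i=\sqrt{\kappa_i}\,I$ at the other anchors. At the remaining indices put $D_l=A_l+B_lD_{l-1}^{-1}B_l^T$. Let $\rho_l=\sqrt{\kappa_i}$, where $i$ is the last anchor with $i\le l$. Induction from that anchor gives

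$$\rho_l^{-1}D_l\preceq S_l\preceq\rho_lD_l\qquad\text{on }\mathcal N^\perp. \tag{15}$$

Define the shifts by the first rule that applies:

- for a peak $R_j$, let $\Sigma_{j+r-1}=\sqrt{\kappa_{j+r}}\,D_{j+r-1}$ and $\Sigma_{j+r}=w_jI$;
- at any other cut, let $\Sigma_l=\sqrt{\kappa_l}\,I$;
- at any other block, let $\Sigma_l=D_l/(k\rho_l)$.

If $\Sigma_k$ is singular, add to it the orthogonal projector onto $\mathcal N$.

**Step 3: the peaks.** For each peak $R_j$, delete $B_{j+r}^T$ and $-B_{j+r}$ from $\mathcal A_1$ or $\mathcal A_2$. Call the results $\widetilde{\mathcal A}_1$ and $\widetilde{\mathcal A}_2$. Define $\widetilde{\mathcal X}$ by (4) with these two matrices and the original $\mathcal A$.

If there are no peaks, for instance if the $\kappa_j$ are nondecreasing, then $\widetilde{\mathcal X}=\mathcal X$.

**Theorem 3.** *For every system in $\mathcal C$, the condition number of $\widetilde{\mathcal X}$ is at most $240W$. A product with $\widetilde{\mathcal X}$ or its transpose takes at most five rounds. Moreover, for an absolute constant $K$,*

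$$\mathcal E(N)\le(kW)^Ke^{-N/(KW)} .$$

*Proof.* By (15), both blocks in the first rule of Step 2 have $\omega_l\le w_j$. Those in the second rule have $\omega_l\le\sqrt{\kappa_l}$, and those in the third have $\omega_l\le1/k$. Hence $\Omega\le2W+4W+1\le7W$, and Theorem 2 gives $\operatorname{cond}(\mathcal X)\le15W$.

Pass to the variables with $\Sigma=I$. The definition of the Schur complements implies

$$\|A_l\|\le\|\widehat S_l\|,\qquad\|B_l\|^2\le\|\widehat S_{l-1}\|\,\|\widehat S_l\|. \tag{16}$$

At a peak, $\|\widehat S_{j+r-1}\|\le(\kappa_{j-1}/\kappa_{j+r})^{1/2}$ and $\|\widehat S_{j+r}\|\le(\kappa_{j+r}/\kappa_{j-1})^{1/2}$. So every deleted block has norm at most one, and $\|\mathcal A_i-\widetilde{\mathcal A}_i\|\le1$.

Both $I+\mathcal A_i$ and $I+\widetilde{\mathcal A}_i$ have inverses of norm at most one. In the factorization

$$\widetilde{\mathcal X}=\big[(I+\widetilde{\mathcal A}_1)^{-1}(I+\mathcal A_1)\big]\,\mathcal X\,\big[(I+\mathcal A_2)(I+\widetilde{\mathcal A}_2)^{-1}\big],$$

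each bracket and its inverse therefore have norm at most two. This gives $\operatorname{cond}(\widetilde{\mathcal X})\le240W$.

We next check locality in the original variables. If a segment starts at an anchor, all shifts on its blocks are local operators of a window containing it. Any other segment is the single link following a peak, and Step 3 has decoupled its two blocks. Hence $\Sigma^{1/2}$, $(\Sigma+\widetilde{\mathcal A}_i)^{-1}$, $\mathcal A$ and their transposes can each be applied in one round.

Apply $m$ steps of conjugate gradients to the normal equations for $\widetilde{\mathcal X}$, starting from zero. The relative error of the preconditioned unknown is at most $480W e^{-m/(120W)}$. In the variables with $\Sigma=I$, this unknown is $(I+\widetilde{\mathcal A}_2)\mathbf x$. By (15), all $\widehat S_l$ have spectrum in $[1/W,kW^2]$. By (16), $\|I+\widetilde{\mathcal A}_2\|\le4kW^2$. The relative error in $\|\cdot\|_{\mathcal S}$ is therefore at most $2000(kW)^5e^{-m/(120W)}$, after $10m+O(1)$ rounds. ∎

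## 5 Worst-case examples

We construct a family $\mathcal A(\theta)$ that satisfies the bounds defining $\mathcal C$ for real $\theta$, but is singular at a complex point of modulus $O(1/W)$. Its local operators will be trigonometric polynomials of bounded degree in $\theta$. The construction is modelled on cascades of side-coupled resonators in filter design, whose phase delays add.

**Definition 3.** A *chain* starting at block $i$ is a matrix $\mathcal A(\theta)$ of the form (1), with blocks numbered $i,\dots,k$, such that:

- $A_i=I$, and the other diagonal blocks are zero;
- each $B_l(\theta)$ is a real trigonometric polynomial of degree at most one, with full row rank for real $\theta$.

Empty blocks are allowed. For real $\theta$, let $\mathcal V_k$ be the whole last block and put $\mathcal V_{l-1}=(B_l^T\mathcal V_l)^\perp$. Let $P(\theta)$ be the orthogonal projector onto $\mathcal V_i$. The *speed* of the chain is $\|P'(0)\|$. Block $l$ has *spread* at most $\beta$ if $aI\preceq S_l(\theta)\preceq a\beta I$ for some $a>0$ and all real $\theta$.

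**Lemma 2.** *Every chain has the following properties.*

*(a) As $\mathbf x$ ranges over the solutions of the homogeneous rows $i+1,\dots,k$, the pair $(x_i,B_{i+1}^Tx_{i+1})$ ranges over $\mathcal V_i\times\mathcal V_i^\perp$. The leading block of $\mathcal A(\theta)^{-1}$ is $P(\theta)$.*

*(b) Prepending a link $B_i=I$ gives a chain starting at $i-1$, with the same speed and the same $S_i,\dots,S_k$.*

*(c) Replacing $A_i$ by a constant symmetric matrix with spectrum in $[\frac23,\frac43]$ at most doubles each spread.*

*(d) Let $F$ be constant and invertible. Replacing $B_{i+1}$ by $B_{i+1}F^{-1}$ turns $\mathcal V_i$ into $F\mathcal V_i$. Its effect on $S_l$ for $l>i$ is that of replacing $A_i$ by $F^TF$.*

*Proof.* The first claim in (a) follows by descending induction. Given the claim at index $l$, row $l$ and the later rows can be satisfied exactly when $x_l\in\mathcal V_l$ and $B_lx_{l-1}\perp\mathcal V_l$. This is the claim at index $l-1$. The leading row $x_i+B_{i+1}^Tx_{i+1}=f$ then gives $x_i=Pf$.

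In (b), $P$ is replaced by $I-P$. For (c), each map $S\mapsto B_lS^{-1}B_l^T$ is order reversing and homogeneous of degree $-1$. Part (d) is immediate from the definitions. ∎

**Example 1** (the resonator at $j$). Let $1\le j\le k-r$ and $p,q\ge1$. Write $s=\sin\theta$, $c=\cos\theta$ and $\sigma=(-1)^{r-1}$. Put $G_l=I_3$ for $j\le l\le j+r-2$, and

$$G_{j+r-1}=\begin{pmatrix}s&c&0\\0&0&1\end{pmatrix},\qquad G_{j+r}=(s\ \ c).$$

The resonator starts at block $j-2$, is empty after block $j+r$, and has

$$B_{j-1}=\operatorname{diag}(1,p^{\sigma/2},1),\qquad B_j=G_j\operatorname{diag}(1,1,q^{\sigma/2}),\qquad B_l=G_l\quad(j<l\le j+r).$$

For $j=1$ we take $p=1$ and replace the first row of $G_r$ by $(0,1,0)$.

Here $S_{j-1}=\operatorname{diag}(1,p^\sigma,1)$, and $S_l=\operatorname{diag}(1,1/p,q)^{\pm1}$ for $j\le l\le j+r-2$. Moreover,

$$S_{j+r-1}=\operatorname{diag}\Big(s^2+\frac{c^2}p,\ q\Big),\qquad S_{j+r}=\frac{s^2}{s^2+c^2/p}+\frac{c^2}q\in\Big[\frac1q,1+\frac1q\Big].$$

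The spreads are therefore at most

$$p\ \text{ at block }j-1,\qquad pq\ \text{ on }R_j,\qquad q+1\ \text{ at block }j+r, \tag{17}$$

and each of the corresponding spectral intervals contains 1.

The space $\mathcal V_{j+r-1}$ is spanned by $(c,-s)^T$, which $G_{j+r-1}^T$ maps to $(sc,c^2,-s)^T$. Across a symmetric invertible link $B$, the recursion for $\mathcal V_l$ sends $\operatorname{span}(g)$ to $(Bg)^\perp$, and $g^\perp$ to $\operatorname{span}(B^{-1}g)$. Hence $\mathcal V_{j-2}$ is $\operatorname{span}(v)$ for odd $r$ and $v^\perp$ for even $r$, where $v(\theta)$ is the unit vector along

$$(\sqrt p\,sc,\ c^2,\ -\sqrt{pq}\,s)^T .$$

For $j=1$ it is the unit vector along $(0,c,-\sqrt q\,s)^T$. In all cases

$$v(0)=e_2,\qquad e_3^Tv'(0)=-\sqrt{pq}, \tag{18}$$

so the speed is at least $\sqrt{pq}$.

The next lemma connects resonators so that their speeds add while their spreads do not accumulate.

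**Lemma 3.** *Let a chain start at a block $i\ge j+r+2$ and have speed $\nu>0$. It can be extended to a chain starting at $j-2$ with speed at least $\nu+\sqrt{pq}/49$, such that:*

- *$S_i,\dots,S_k$ are unchanged;*
- *the spreads at blocks $j-1,\dots,j+r$ are at most twice those in (17), and $S_l=I$ at the other new blocks;*
- *$B_{j-1}$ is constant, and each of $B_j,\dots,B_i$ is the direct sum of four resonator links and an identity.*

*Proof.* Prepend identity links until the given chain starts at $j-2$. Let $\mathcal V(\theta)$ and $P(\theta)$ be its leading subspace and projector. Since $P'=PP'(I-P)+(I-P)P'P$, there are unit vectors $x\in\mathcal V(0)$ and $f\perp\mathcal V(0)$ with $f^TP'(0)x=\nu$.

Form the direct sum of four resonators and this chain. Identify the leading block of the four resonators with $\mathbb R^{3\times4}$. Let $Q(\theta)$ be the projector onto $\mathcal V_{j-2}^\perp$ for one resonator, acting by left multiplication. Its rank $\tau$ is 1 or 2. Define

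$$Z_1=(e_2,e_3,e_1,0),\qquad Z_2=(e_3,-e_2,0,e_1),\qquad\Gamma t=\tfrac17\big[(x^Tt)Z_1+(f^Tt)Z_2\big].$$

We have $Z_1Z_1^T=Z_2Z_2^T=I$, while $Z_1Z_2^T=e_2e_3^T-e_3e_2^T$ is skew-symmetric. With $\Pi=xx^T+ff^T$, it follows that

$$\Gamma^T\Gamma=\tfrac3{49}\Pi,\qquad\Gamma^TQ(\theta)\Gamma=\tfrac\tau{49}\Pi\quad\text{for all real }\theta. \tag{19}$$

Put $\Delta=(I-\frac\tau{49}\Pi)^{1/2}$, and apply Lemma 2(d) with

$$F=\begin{pmatrix}I&\Gamma\\0&\Delta\end{pmatrix}.$$

Since $\|F^TF-I\|\le\frac{\sqrt3}7+\frac2{49}<\frac13$, the spreads at most double.

Let $h\in\{j+r+1,j+r+2\}$ have the parity of $j$. We show that $S_h=I$. For this purpose we may use the original links of the direct sum, with leading block $F^TF$. Solve the homogeneous rows $j-2,\dots,h-1$ with $x_h=t$. Along the identity links the components repeat with period two. They therefore equal $t$ at block $j-2$ and $-S_ht$ at block $j-1$. By Lemma 2(a), the leading row reads

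$$z+\Gamma t+g=0,\qquad\Gamma^T(z+\Gamma t)+\Delta^2t=S_ht,$$

where $Qz=0$ and $Qg=g$. Thus $z+\Gamma t=Q\Gamma t$, and (19) gives $S_ht=t$. The assertions about the Schur complements follow.

It remains to bound the speed. By (19), the map $V(\theta)t=(Q\Gamma t,\Delta t)$ is an isometry. Its range is orthogonal to $\operatorname{null}(Q)\oplus0$. The new leading subspace is

$$F(\operatorname{null}(Q)\oplus\mathcal V)=(\operatorname{null}(Q)\oplus0)+V\mathcal V ,$$

so its projector satisfies $\widetilde PV=VP$. Differentiate this at $\theta=0$ and use $\widetilde PVf=0$. We get

$$(Vf)^T\widetilde P'\,Vx=\nu+f^TV^TV'x=\nu+\tfrac1{49}\operatorname{tr}(QQ'Z_1Z_2^T).$$

If $Q=I-vv^T$, then $QQ'=-v'v^T$. If $Q=vv^T$, then $QQ'=vv'^T$. In both cases (18) shows that the trace equals $\sqrt{pq}$. ∎

**Lemma 4.** *Let $\kappa_1,\dots,\kappa_k\ge8$. There is a real trigonometric polynomial $\mathcal A(\theta)$ of degree one and of the form (1), with $A_0$ symmetric and $A_1=\dots=A_k=0$, such that:*

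*(a) for real $\theta$, $I\preceq S_l\preceq2W^2I$ for all $l$, and $S_l\preceq\kappa_lI$ for $l\ge1$;*

*(b) $\mathcal A(\theta_0)$ is singular for some complex $\theta_0$ with $|\theta_0|\le7000/W$;*

*(c) on the real axis, every local operator of $\mathcal A(\theta)$ is a trigonometric polynomial of degree at most four.*

*Proof.* Choose a maximizing index $j$ in each term of (2). Keep the terms in a residue class of $m$ modulo 5 that carries at least $W/5$. The retained indices are at least $4r+1$ apart. For each of them put

$$p=\begin{cases}1,&j=1,\\ \frac14\min\{\kappa_{j-1},\mu_j\},&j\ge2,\end{cases}\qquad q=\min\Big\{\frac{\mu_j}{4p},\frac{\kappa_{j+r}}8\Big\}.$$

Then $p,q\ge1$, and

$$4p\le\kappa_{j-1}\ \ (j\ge2),\qquad4pq\le\mu_j,\qquad4(q+1)\le\kappa_{j+r},\qquad\frac{w_j^2}{32}\le pq\le\frac{w_j^2}4. \tag{20}$$

Begin with the rightmost resonator and attach the others by Lemma 3. Prepend identity links until the chain starts at block $-1$. Its speed satisfies

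$$\nu\ge\frac W{5\cdot49\sqrt{32}}\ge\frac W{1400}.$$

By Lemma 2(a), $P(\theta)$ extends meromorphically, and the identity $P^2=P$ persists. There is a point $\theta_0$ with $|\theta_0|<5/\nu$ at which the chain is nonsingular and $\|P(\theta_0)\|>4$. Otherwise the singularities in this disc would be removable, and Cauchy's estimate would give $\nu\le4\nu/5$.

Relative to its range and the orthogonal complement of its range, $P(\theta_0)$ has the form $\left(\begin{smallmatrix}I&M\\0&0\end{smallmatrix}\right)$ with $\|M\|>3$. So there are orthonormal complex vectors $\xi,\zeta$ with $P(\theta_0)\xi=\ell\zeta$ and $\ell>3$. The Hermitian matrix

$$H=-(\xi\zeta^*+\zeta\xi^*)/\ell$$

has norm less than $1/3$, and $(I+HP(\theta_0))\xi=0$. If the leading block is changed to $I+H$, the chain becomes singular at $\theta_0$. Indeed, the old inverse applied to $(\xi;0;\dots;0)$ is a null vector.

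To return to real matrices, replace each $B_l$ by $B_l\otimes I_2$, and replace $I+H$ by

$$I+\operatorname{Re}H\otimes I_2+\operatorname{Im}H\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

This matrix is symmetric with spectrum in $[\frac23,\frac43]$. Singularity at $\theta_0$ is preserved, as one sees on the eigenspace of the $2\times2$ skew-symmetric factor for the eigenvalue $\sqrt{-1}$. The spreads are now at most four times those in (17), and at most two elsewhere.

Eliminate block $-1$. Since $B_0$ is constant, this gives a constant $A_0$. By (20), a scaling of the blocks gives (a). Add as a direct summand the scalar chain with $A_0=B_l=1$, so that no block is empty. Property (b) survives these operations.

For (c) it is enough to find, for each window, orthogonal matrices $U_l(\theta)$ of degree at most two that transform its submatrix into a constant one. A local operator then equals $U(\theta)M_0U(\theta)^T$ with $M_0$ constant.

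Only the links $j+r-1$ and $j+r$ of a resonator can depend on $\theta$, and every nonconstant link has index greater than $r$. So the window containing $A_0$ is constant. A window containing a nonconstant link of the resonator at $j$ involves only links between $j$ and $j+2r-1$. There, up to scaling, the matrix is a direct sum of copies of that resonator and identity links. Put

$$R=\begin{pmatrix}c&s\\-s&c\end{pmatrix},\qquad\text{so that}\quad(s\ \ c)R=(0\ \ 1).$$

If the window does not contain link $j+r$, take $U_l=R\oplus1$ on the three-dimensional blocks of each copy. This commutes with $\operatorname{diag}(1,1,q^{\sigma/2})$. If the window contains link $j+r$, it does not contain link $j$. In that case take $U_{j+r-1}=R$, and $U_l=(R\oplus1)(1\oplus R)$ on the three-dimensional blocks. For $j=1$ omit the factor $R\oplus1$, and use the identity everywhere else. In each case all $U_l^TB_lU_{l-1}$ in the window are constant. ∎

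**Theorem 4.** *If $\kappa_1,\dots,\kappa_k\ge8$, then*

$$\mathcal E(N)\ge\frac1{8(k+2)W}\,e^{-7000(4N+1)/W}.$$

*This holds already for systems with $A_1=\dots=A_k=0$.*

The second part of the proof adapts the random rotation and block Krylov technique of [9, 10].

*Proof.* Take $\mathcal A(\theta)$ from Lemma 4 and put $d=4N+1$. Every trigonometric polynomial $\phi$ of degree at most $d$ satisfies $|\phi(\theta_0)|\le e^{d|\theta_0|}\max_{\mathbb R}|\phi|$, by the maximum principle; compare [11]. By finite-dimensional duality, there are finitely many real nodes $\theta_m$, $m\ge1$, and complex weights $a_m$ such that

$$\phi(\theta_0)=\sum_ma_m\phi(\theta_m)\quad\text{for all such }\phi,\qquad\sum_m|a_m|\le e^{d|\theta_0|}.$$

Choose a unit vector $y$ with $y^T\mathcal A(\theta_0)=0$, and a real unit vector $b$ with $|y^Tb|\ge1/\sqrt2$. Consider the system

$$\mathbf A=\bigoplus_m\mathcal A(\theta_m),\qquad\mathbf b=(|a_m|^{1/2}b)_m,$$

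and denote its order by $n$. Let $\mathcal K_t$ consist of the vectors $(|a_m|^{1/2}z(\theta_m))_m$, where $z$ is a real vector trigonometric polynomial of degree at most $4t$. These spaces are invariant under the block projectors. By Lemma 4(c), local operators map $\mathcal K_t$ into $\mathcal K_{t+1}$.

For $\mathbf z\in\mathcal K_N$, apply the formula above to $\phi=y^T(b-\mathcal Az)$. The Cauchy–Schwarz inequality gives $2^{-1/2}\le(\sum_m|a_m|)^{1/2}\|\mathbf b-\mathbf A\mathbf z\|$. Hence

$$\|\mathbf b-\mathbf A\mathbf z\|\ge\delta\|\mathbf b\|,\qquad\delta=2^{-1/2}e^{-d|\theta_0|}. \tag{21}$$

Now fix a method that submits at most $L$ vectors in $N$ rounds. Let $D=2(L+1)n$, and let $e\in\mathbb R^D$ be a unit vector. Give the method the system with matrix $U(\mathbf A\otimes I_D)U^T$ and right-hand side $U(\mathbf b\otimes e)$. Here $U$ is block diagonal, with independent Haar distributed orthogonal blocks $U_l$. This system belongs to $\mathcal C$.

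Each product is computed by applying $U^T$, then a local operator of $\mathbf A\otimes I_D$, and then $U$. We reveal $U$ only as needed. Let $E_l$ be the subspace on which $U_l$ has been fixed. Conditionally on the past, $U_l$ is a uniformly distributed isometry from $E_l^\perp$ onto $(U_lE_l)^\perp$.

- To apply $U_l$ to a new vector, adjoin that vector to $E_l$ and sample the image of the new direction.
- To apply $U_l^T$ to a vector outside $U_lE_l$, we need a uniform direction in $E_l^\perp$. We obtain it by projecting a fresh standard Gaussian vector, which is thereby adjoined to $E_l$.

In each round we perform all applications of $U^T$ first. At the end we also apply $U^T$ to the output.

The Gaussian vectors can be drawn in advance, one for each block and each of the at most $L+1$ applications of $U^T$. View them as matrices with $D$ columns, and let $Y\subset\mathbb R^D$ be the span of all their rows. The law of $Y$ is rotation invariant, and $\dim Y\le D/2$. By induction, after $t$ rounds

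$$\bigoplus_lE_l\subset\mathcal K_t\otimes e+\mathbb R^n\otimes Y .$$

Thus $U^T\widehat{\mathbf x}\in\mathbf z\otimes e+\mathbb R^n\otimes Y$ for some $\mathbf z\in\mathcal K_N$.

Let $e_\perp$ be the projection of $e$ onto $Y^\perp$. Projecting the residual onto $\mathbb R^n\otimes Y^\perp$ and using (21), we see that the relative residual is at least $\delta\|e_\perp\|$. Also $\mathbb E\|e_\perp\|\ge\mathbb E\|e_\perp\|^2\ge1/2$. For some fixed $U$, the expected relative residual is therefore at least $\delta/2$.

Finally, let $\mathcal S=\operatorname{diag}(S_0,\dots,S_k)$. After the signs of alternate block rows are changed, Theorems 2.1 and 2.2 of Sogn and Zulehner [20] give

$$\|\mathcal S^{-1/2}\mathcal A\mathcal S^{-1/2}\|\le2,\qquad\|\mathcal S^{1/2}\mathcal A^{-1}\mathcal S^{1/2}\|\le k+2$$

for every matrix (1) with symmetric positive semi-definite $A_j$ and positive definite $S_j$. By Lemma 4(a), the relative residual is thus at most $2\sqrt2\,(k+2)W$ times the relative error in $\|\cdot\|_{\mathcal S}$. The stated bound follows. ∎

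**Theorem 5.** *There is an absolute constant $K$ with the following property. Let $k\ge2$, $1\le r<k$ and $\kappa_1,\dots,\kappa_k\ge8$, and let $W$ be given by (2). Then, for all $N\ge0$,*

$$(kW)^{-K}e^{-KN/W}\le\mathcal E(N)\le(kW)^Ke^{-N/(KW)} .$$

*Hence, for $0<\varepsilon\le(kW)^{-2K}$, the least $N$ with $\mathcal E(N)\le\varepsilon$ lies between two absolute multiples of $W\log(1/\varepsilon)$. The preconditioner of Section 4 attains this order.*

*Proof.* Combine Theorems 3 and 4. Since $kW\ge2$, absolute factors can be absorbed into the powers of $kW$. ∎

## 6 Conclusions

Under (H), the APSS method is unconditionally semi-convergent for any number of blocks, and the condition number of the preconditioned matrix is bounded additively over the blocks. For symmetric diagonal blocks and $\kappa_j\ge8$, formula (2) gives the optimal worst-case number of rounds per digit at high accuracy, for every subproblem size. Fixed explicit shifts attain it, with one coupling omitted from the preconditioner at each peak. Overlap, varying parameters and randomization can improve on this by at most a constant factor.

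The optimality statement concerns the model of Definition 2. It counts rounds rather than the cost of a local solve, and it does not cover methods that use individual matrix entries, such as incomplete factorizations or multigrid. The absolute constants have not been optimized.
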